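\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Elementary Proof of Regret Convergence\\ for Policy Learning with New Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short, self-contained proof of Higbee's regret bound for policies that may assign treatments never tested in the data. The proof uses no covering or packing numbers, entropy integral, or linear programming duality. Its main step merges policies that agree on a random subsample. The probability that two policies are merged cancels the exponential moment of their difference, so the cost of merging is bounded in one line. First-stage error is controlled by moving one untested mean at a time into its feasible interval. The resulting inequality holds at every sample size and implies the original theorem under the original assumptions.
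\end{abstract}

\section{Introduction}

An experiment tests a few values of a treatment, but the decision maker who uses it may have many more to choose from. Higbee (2025) bounds the response to the untested values with shape restrictions and chooses a policy by minimizing estimated maximum regret. His main theorem states that this policy approaches the smallest maximum regret in its class at rate $N^{-1/2}\vee\rho_N^{-1}$, uniformly over distributions. Here $\rho_N^{-1}$ is the rate at which the responses to tested treatments are estimated.

Two facts drive the result. Sample averages converge uniformly over the policy class at rate $N^{-1/2}$, with no logarithmic factor, and worst-case regret is Lipschitz in the estimated responses. In this paper I prove both from first principles.

The first fact is the harder one. Its usual proof puts a metric on the class, bounds the size of separated subsets, builds a net at each radius, and controls the increments between nets. I replace these steps with one calculation. Draw $n$ of the $N$ observations at random and merge the policies that agree on them. Two policies that differ on $s$ observations are merged with probability at most $e^{-ns/N}$. The difference between their randomly signed losses has moment generating function at most $e^{\lambda^2s/2}$. When $\lambda^2=2n/N$, the product of these bounds is one for every $s$. There is therefore no need to show that merged policies are close. Counting the policies that remain and summing over $n=V,4V,16V,\dots$, where $V$ is the VC dimension, gives the rate.

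For the second fact, I repair a response vector one coordinate at a time after its tested coordinates have been perturbed. The same repair gives the uniform bound on regret that the first fact requires, even when the identified set is unbounded.

\subsection{Related literature}

The model, estimator and theorem are due to Higbee (2025), who builds on Manski (2004) and Kitagawa and Tetenov (2018). I keep his division of the error into a sampling term and a first-stage term. For the sampling term he combines symmetrization, Dudley's entropy integral, a lemma on VC subgraph classes, the covering bound for such classes, and a product construction of covers across treatments. Of these I use only symmetrization.

One could shorten his argument by quoting the log-free VC inequality once for each treatment and then quoting Hoffman (1952). Those two results contain the whole difficulty, so the relevant comparison is with their proofs. The proofs of the VC inequality that I know combine a packing or covering bound with chaining (Dudley 1978; Haussler 1995); Alon et al.\ (2026) give a recent account. Kupavskii and Zhivotovskiy (2020) and Hanneke and Shaeiri (2026) give new proofs of packing bounds. The work closest in aim to this paper is Csik\'os and Mustafa (2022). Their elementary proof of a more general approximation theorem for finite set systems first obtains a bound with a logarithm, deduces a packing lemma from it, and then chains through maximal packings. The proof here goes directly from counting assignments to the log-free bound, and it handles all treatments at once.

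Several ideas are borrowed. The sum over scales is a form of chaining. Distinguishing sets by random points is the device behind the packing bound of Dudley (1978). Absorbing a variance term into a negative exponent is familiar from the offset Rademacher bounds of Liang, Rakhlin and Sridharan (2015). The step I have not seen elsewhere is Lemma \ref{merge}, where the probability of agreement supplies that exponent and makes the packing bound unnecessary.

The stability of polyhedra is due to Hoffman (1952); see also Walkup and Wets (1969). I prove the case needed here by Fourier--Motzkin elimination and claim no novelty for the statement. The Lipschitz constant in Higbee's appendix does not involve the shape restrictions. Example \ref{ex-constant} shows that it must, although his rate is unaffected.

Sections \ref{sec-decision} and \ref{sec-estimation} set out the decision problem and the estimator. Section \ref{sec-convergence} states the theorem and two lemmas, all of which are proved in Appendix \ref{app-proof}. Appendix \ref{app-details} records some details of the model.

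\section{Population decision problem}\label{sec-decision}

Label the treatments $1,\dots,J$, with the $J_0$ tested treatments first. An individual has covariates $X$, a treatment $D\le J_0$, potential outcomes $Y(1),\dots,Y(J)$ and observed outcome $Y=Y(D)$. Their joint distribution is $P$. Outcome $y$ under treatment $j$ has utility $b_j(x)y-c_j(x)$, where $b_j$ and $c_j$ are known.

Let $m_P(x)\in\R^J$ have entries $\E_P[Y(j)\mid X=x]$, and let $F$ be the projection onto the first $J_0$ coordinates. The experiment identifies $m_{0,P}=Fm_P$. The other coordinates are constrained by linear shape restrictions.

\begin{assumption}\label{linear}
For a fixed matrix $S$ and vector $r$, the admissible response functions are the measurable $m$ with $Sm(X)\le r$ almost surely. The true response $m_P$ is admissible.
\end{assumption}

Write
\[
Q(w)=\{m\in\R^J: Sm\le r,\ Fm=w\},\qquad W=\{w: Q(w)\neq\emptyset\},
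\]
and take a version of $m_{0,P}$ with values in $W$. The identified set $\mathcal M_P$ consists of the measurable $m$ with $m(X)\in Q(m_{0,P}(X))$ almost surely. The regret of treatment $j$ at a response vector $m$, and its worst case given tested means $w$, are
\[
g_j(x,m)=\max_k\{b_k(x)m_k-c_k(x)\}-\{b_j(x)m_j-c_j(x)\},\qquad
\Gamma_j(x,w)=\sup_{m\in Q(w)}g_j(x,m).
\]
A policy $\pi$ is a measurable map from covariates to treatments. Its maximum regret is
\begin{equation}\label{regret}
\Rbar_P(\pi):=\sup_{m\in\mathcal M_P}\E_P\big[g_{\pi(X)}(X,m(X))\big]
=\E_P\big[\Gamma_{\pi(X)}(X,m_{0,P}(X))\big].
\end{equation}
The equality holds because the restrictions apply separately at each $x$; Appendix \ref{app-details} checks the measurability. The benchmark $\pi_P^*$ minimizes $\Rbar_P$ over a given class $\Pi$.

I keep two conventions of Higbee (2025). First, he defines $\Rbar_P(\pi)$ as a maximum, so it is finite for each $\pi\in\Pi$. Example \ref{ex-finite} shows that the theorem needs this. Second, the estimator and the suprema over $\Pi$ are taken to be measurable, as under the usual separability condition.

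\section{Estimation}\label{sec-estimation}

Let $\hat m_0$ be any estimate of $m_{0,P}$ from the sample $(D_i,X_i,Y_i)_{i=1}^N$. No sample splitting is required. The estimated policy is
\[
\hat\pi\in\arg\min_{\pi\in\Pi}\Rbar_N(\pi),\qquad
\Rbar_N(\pi)=\frac1N\sum_{i=1}^N\Gamma_{\pi(X_i)}(X_i,\hat m_0(X_i)).
\]
The accuracy of the first stage is measured in the Euclidean norm by
\[
\Delta_N=\frac1N\sum_{i=1}^N\norm{\hat m_0(X_i)-m_{0,P}(X_i)}.
\]

\section{Regret convergence}\label{sec-convergence}

The remaining assumptions are also Higbee's. They concern a class of distributions $\mathcal P_C$.

\begin{assumption}\label{dgp}
Under each $P\in\mathcal P_C$ the observations are i.i.d. For every $j$, $D\perp Y(j)\mid X$, and $|m_{P,j}(X)|$, $|b_j(X)|$ and $|c_j(X)|$ are almost surely at most a constant $C>0$.
\end{assumption}

\begin{assumption}\label{first}
For some $\rho_N\to\infty$, $\limsup_N\sup_{P\in\mathcal P_C}\rho_N\E_P[\Delta_N]<\infty$. Under each $P\in\mathcal P_C$, almost surely $\hat m_0(X_i)\in W$ for all $i$.
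\end{assumption}

\begin{assumption}\label{policy}
For some integer $V\ge1$ and every $j$, the sets $\{x:\pi(x)=j\}$, $\pi\in\Pi$, have VC dimension at most $V$. That is, they do not cut out all subsets of any set of $V+1$ points.
\end{assumption}

\begin{theorem}\label{main}
Under Assumptions \ref{linear} and \ref{dgp}--\ref{policy}, there is a constant $H$, depending only on $(S,r,J_0)$, such that for every $N\ge1$ and $P\in\mathcal P_C$,
\begin{equation}\label{bound}
\E_P[\Rbar_P(\hat\pi)]-\Rbar_P(\pi_P^*)\le 26BJ\sqrt{\frac VN}+4CH\,\E_P[\Delta_N],
\end{equation}
where $B=2C+2CH(1\vee C)$. Consequently,
\begin{align*}
\sup_{P\in\mathcal P_C}\Big(\E_P[\Rbar_P(\hat\pi)]-\Rbar_P(\pi_P^*)\Big)&\le\mathcal O(N^{-1/2}\vee\rho_N^{-1}),\\
\sup_{P\in\mathcal P_C}\E_P[\Rbar_P(\hat\pi)]&\le\sup_{P\in\mathcal P_C}\Rbar_P(\pi_P^*)+\mathcal O(N^{-1/2}\vee\rho_N^{-1}).
\end{align*}
\end{theorem}

The last two inequalities are the main theorem of Higbee (2025). Each term in (\ref{bound}) comes from one lemma. The first limits how much better a policy can look in the sample than it is in the population.

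\begin{lemma}\label{sampling}
Let $X,X_1,\dots,X_N$ be i.i.d., let $f_1,\dots,f_J$ be measurable functions with values in $[0,B]$, and put $f_\pi(x)=f_{\pi(x)}(x)$. Under Assumption \ref{policy},
\[
\E\sup_{\pi\in\Pi}\Big(\E f_\pi(X)-\frac1N\sum_{i=1}^Nf_\pi(X_i)\Big)\le 26BJ\sqrt{\frac VN}.
\]
\end{lemma}

The second shows that the scores $\Gamma_j$ are Lipschitz in the tested means, and uniformly bounded wherever they are finite.

\begin{lemma}\label{scores}
There is a constant $H=H(S,r,J_0)$ with the following properties. Suppose $|b_k(x)|,|c_k(x)|\le C$ for all $k$, and let $w,\tilde w\in W$. Then for every $j$:
\begin{enumerate}
\item[(i)] $\Gamma_j(x,w)\le\Gamma_j(x,\tilde w)+2CH\norm{w-\tilde w}_\infty$;
\item[(ii)] if $\Gamma_j(x,w)<\infty$, then $\Gamma_j(x,w)\le 2C+2CH(1\vee\norm{w}_\infty)$.
\end{enumerate}
\end{lemma}

By (i), $\hat\pi$ nearly minimizes the sample average of the true scores. By (ii), Lemma \ref{sampling} applies to those scores and carries this conclusion to the population.

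\section{Conclusion}

The regret guarantee for new treatments rests on two elementary operations: merging policies that agree on a random subsample, and moving a number into an interval. The policy class enters only through the number of assignments it can make on a finite set. The shape restrictions enter only through the constant $H$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Alon, N., S. Hanneke, S. Moran and T. Waknine (2026). Uniform convergence at optimal rate and scale. arXiv:2610.24336.
\item Csik\'os, M. and N. H. Mustafa (2022). Optimal approximations made easy. \emph{Information Processing Letters} 176. arXiv:2008.08970.
\item Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Annals of Probability} 6, 899--929.
\item Hanneke, S. and A. Shaeiri (2026). Shattering, stars, and thresholds. arXiv:2612.37345.
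\item Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A} 69, 217--232.
\item Higbee, S. D. (2025). Policy learning with new treatments. arXiv:2210.04703, version of July 2025; first posted October 2022.
\item Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.
\item Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.
\item Kupavskii, A. and N. Zhivotovskiy (2020). When are epsilon-nets small? \emph{Journal of Computer and System Sciences} 110. arXiv:1711.10414.
\item Liang, T., A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Conference on Learning Theory}.
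\item Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72, 1221--1246.
\item Sauer, N. (1972). On the density of families of sets. \emph{Journal of Combinatorial Theory A} 13, 145--147.
\item Shelah, S. (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific Journal of Mathematics} 41, 247--261.
\item Walkup, D. W. and R. J.-B. Wets (1969). A Lipschitzian characterization of convex polyhedra. \emph{Proceedings of the American Mathematical Society} 23, 167--173.
\end{list}}

\appendix

\section{Proof of Theorem \ref{main}}\label{app-proof}

\subsection{Intermediate results}

I use the counting lemma of Sauer (1972) and Shelah (1972): if $n\ge V\ge1$, a class of VC dimension at most $V$ cuts out at most $(en/V)^V$ subsets of any set of at most $n$ points.\footnote{Here is the standard proof. Delete one of the $n$ points. The number of subsets falls by the number that occurred both with and without that point. These form a class of VC dimension at most $V-1$ on the remaining points. Induction and Pascal's rule give the bound $\sum_{k\le V}\binom nk$, the cases $n=0$ and $V=0$ being trivial. Finally, $(V/n)^V\sum_{k\le V}\binom nk\le(1+V/n)^n\le e^V$.}

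Fix numbers $a_{ij}\in[0,1]$, and let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs. For an assignment $\sigma\in\{1,\dots,J\}^N$ and a nonempty set $G$ of assignments, put
\[
Z_\sigma=\sum_{i=1}^N\epsilon_ia_{i\sigma_i},\qquad \Rad(G)=\E\max_{\sigma\in G}Z_\sigma.
\]

\begin{lemma}[Merging]\label{merge}
For every $G$ and every integer $n\ge1$, there are a set $T$ of at most $n$ indices and a nonempty $G_T\subseteq G$, whose members have distinct restrictions to $T$, such that
\[
\Rad(G)\le\Rad(G_T)+\sqrt{2N/n}\,\log|G|.
\]
\end{lemma}

\begin{proof}
Form $T$ by drawing $n$ indices uniformly with replacement, independently of the signs. Write $\sigma\sim\tau$ if $\sigma,\tau\in G$ agree on $T$. Let $G_T$ consist of the lexicographically first member of each equivalence class, so that
\begin{equation}\label{split}
\max_{\sigma\in G}Z_\sigma\le\max_{\tau\in G_T}Z_\tau+\max_{\sigma\sim\tau}(Z_\sigma-Z_\tau).
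\end{equation}
Set $\lambda=\sqrt{2n/N}$. If $\sigma$ and $\tau$ differ in $s$ places, then $\cosh t\le e^{t^2/2}$ gives
\[
\Pr(\sigma\sim\tau)\,\E e^{\lambda(Z_\sigma-Z_\tau)}\le(1-s/N)^n\,e^{\lambda^2s/2}\le1.
\]
By Jensen's inequality and independence,
\[
\lambda\,\E\max_{\sigma\sim\tau}(Z_\sigma-Z_\tau)
\le\log\sum_{\sigma,\tau\in G}\Pr(\sigma\sim\tau)\,\E e^{\lambda(Z_\sigma-Z_\tau)}\le2\log|G|.
\]
Taking expectations in (\ref{split}) gives the claim on average over $T$, and hence for some $T$.
\end{proof}

\begin{lemma}[Repair]\label{repair}
Let $K\subseteq\R^q$ be defined by finitely many weak linear inequalities, and let $1\le\ell\le q$. There is a constant $H$ such that, for all $z,y\in K$, some $\tilde z\in K$ has the same first $\ell$ coordinates as $y$ and satisfies
\[
\norm{\tilde z-z}_\infty\le H\max_{i\le\ell}|y_i-z_i|.
\]
\end{lemma}

\begin{proof}
Induct on $q$. If $q=\ell$, take $\tilde z=y$ and $H=1$. Otherwise write points as $(u,t)$ with $t\in\R$. The inequalities involving $t$ read $\alpha(u)\le t\le\beta(u)$, where $\alpha$ is a maximum and $\beta$ a minimum of finitely many affine functions ($-\infty$ or $+\infty$, respectively, if there are none). Let $\Lambda\ge1$ be a Lipschitz constant for all these affine functions in $\norm{\cdot}_\infty$.

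The projection $K'$ of $K$ onto $u$ is again defined by finitely many linear inequalities: keep those not involving $t$, and require each lower bound on $t$ to be at most each upper bound. Given $z=(u,t)$ and $y$, the induction hypothesis repairs $u$ to some $\tilde u\in K'$, with a constant $H'$. Let $\tilde t$ be the point nearest to $t$ in the nonempty interval $[\alpha(\tilde u),\beta(\tilde u)]$. We had $t\in[\alpha(u),\beta(u)]$, and each finite endpoint has moved by at most $\Lambda\norm{\tilde u-u}_\infty$. Hence $|\tilde t-t|\le\Lambda\norm{\tilde u-u}_\infty$. Take $\tilde z=(\tilde u,\tilde t)$ and $H=\Lambda H'$.
\end{proof}

\subsection{Proof of Lemma \ref{sampling}}

\begin{proof}
Let $X_1',\dots,X_N'$ be an independent copy of the sample. By Jensen's inequality, and because exchanging $X_i$ with $X_i'$ preserves the joint distribution, the expectation in the lemma is at most
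\[
\frac1N\E\sup_\pi\sum_i\epsilon_i\big(f_\pi(X_i')-f_\pi(X_i)\big)\le\frac2N\E\sup_\pi\sum_i\epsilon_if_\pi(X_i).
\]
Condition on the sample, set $a_{ij}=f_j(X_i)/B$, and let $G_\Pi=\{(\pi(X_i))_{i\le N}:\pi\in\Pi\}$. It suffices to show that $\Rad(G_\Pi)\le13J\sqrt{VN}$.

Let $u_k$ be the largest value of $\Rad(G)$ over nonempty $G\subseteq G_\Pi$ with $|G|\le(4^ke)^{JV}$. For any $\lambda>0$, Jensen's inequality gives
\[
\lambda\Rad(G)\le\log\sum_{\sigma\in G}\E e^{\lambda Z_\sigma}\le\log|G|+\lambda^2N/2.
\]
Taking $\lambda=\sqrt{2JV/N}$ yields $u_0\le\sqrt{2JVN}\le J\sqrt{2VN}$.

An assignment is determined by the $J$ sets of observations receiving each treatment. By the counting lemma, $G_\Pi$ therefore has at most $(4^ke)^{JV}$ restrictions to any set of at most $4^kV$ indices. Lemma \ref{merge} with $n=4^kV$ now gives
\[
u_{k+1}\le u_k+J\sqrt{2VN}\;\frac{1+(k+1)\log4}{2^k}.
\]
Since $G_\Pi$ is finite, $u_k=\Rad(G_\Pi)$ for large $k$. Summing over $k\ge0$,
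\[
\Rad(G_\Pi)\le(3+4\log4)\,J\sqrt{2VN}\le13J\sqrt{VN}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{scores}}

\begin{proof}
Let $H$ be the constant of Lemma \ref{repair} for the cone $K=\{(s,m)\in\R\times\R^J:Sm\le sr\}$ and $\ell=1+J_0$. Fix $m\in Q(w)$ and put $z=(1,m)$. Note that $g_j(x,\cdot)$ is $2C$-Lipschitz in $\norm{\cdot}_\infty$.

For (i), take any $y\in\{1\}\times Q(\tilde w)$. Lemma \ref{repair} gives $\tilde m\in Q(\tilde w)$ with $\norm{m-\tilde m}_\infty\le H\norm{w-\tilde w}_\infty$. Thus $g_j(x,m)\le\Gamma_j(x,\tilde w)+2CH\norm{w-\tilde w}_\infty$.

For (ii), take $y=0$. Lemma \ref{repair} gives $h$ with $Sh\le0$, $Fh=0$ and $\norm{m-h}_\infty\le H(1\vee\norm{w}_\infty)$. The ray $m+th$, $t\ge0$, stays in $Q(w)$, where $g_j(x,\cdot)$ is bounded above. This forces $b_k(x)h_k\le b_j(x)h_j$ for every $k$. Hence $g_j(x,h)\le2C$, and $g_j(x,m)\le2C+2CH(1\vee\norm{w}_\infty)$.

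In both cases, take the supremum over $m\in Q(w)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Fix $P$, and define
\[
f_j(x)=\min\{\Gamma_j(x,m_{0,P}(x)),B\},\qquad
\tilde R_N(\pi)=\frac1N\sum_i\Gamma_{\pi(X_i)}(X_i,m_{0,P}(X_i)).
\]
For each $\pi\in\Pi$, the score $\Gamma_{\pi(X)}(X,m_{0,P}(X))$ has finite mean, so by Lemma \ref{scores}(ii) it is almost surely at most $B$. Thus $\Rbar_P(\pi)=\E_Pf_\pi(X)$. Lemma \ref{scores}(i) and the optimality of $\hat\pi$ give, almost surely,
\begin{align*}
\frac1N\sum_if_{\hat\pi}(X_i)\le\tilde R_N(\hat\pi)&\le\Rbar_N(\hat\pi)+2CH\Delta_N\\
&\le\Rbar_N(\pi_P^*)+2CH\Delta_N\le\tilde R_N(\pi_P^*)+4CH\Delta_N.
\end{align*}
By Lemma \ref{sampling}, the left side has expectation at least $\E_P[\Rbar_P(\hat\pi)]-26BJ\sqrt{V/N}$. The right side has expectation $\Rbar_P(\pi_P^*)+4CH\,\E_P[\Delta_N]$. This proves (\ref{bound}). The constants do not depend on $P$, so both uniform statements follow from Assumption \ref{first}.
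\end{proof}

\section{Details of the model}\label{app-details}

\subsection{The two expressions for maximum regret}

Higbee (2025) uses the equality in (\ref{regret}) to formulate the problem. For completeness, here is a verification. The inequality $\le$ holds pointwise. For the reverse, let $\mu_\xi(w)$ be the point of $Q(w)$ nearest to $\xi\in\mathbb Q^J$ in the Euclidean norm. By Lemma \ref{repair}, the distance from $\xi$ to $Q(w)$ is continuous on $W$. If $w_n\to w$ in $W$, the sequence $\mu_\xi(w_n)$ is therefore bounded, and each of its limit points is the unique nearest point $\mu_\xi(w)$. So $\mu_\xi$ is continuous.

The points $\mu_\xi(w)$ are dense in $Q(w)$. Hence $\Gamma_j(x,w)=\sup_\xi g_j(x,\mu_\xi(w))$, which is measurable. Enumerate $\mathbb Q^J$, and at each $x$ choose, among the first $n$ points $\mu_\xi(m_{0,P}(x))$, the first that maximizes $g_{\pi(x)}(x,\cdot)$. This defines a member of $\mathcal M_P$, and monotone convergence as $n\to\infty$ gives (\ref{regret}).

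\subsection{Two examples}

\begin{example}[The Lipschitz constant depends on the shape restrictions]\label{ex-constant}
Let the treatments be the doses $0$, $1$ and $L>1$, with the first two tested. Suppose that utility equals the outcome and that the response is increasing and concave. If $w=(0,t)$ with $t\ge0$, the mean at dose $L$ ranges over $[t,Lt]$, so $\Gamma_1(x,w)=Lt$. The constant $\sup_x\norm{b_{jk}(x)}\,\norm{F^\dagger}$ in Appendix A of Higbee (2025) equals $\sqrt2$ here, which is too small once $L>\sqrt2$. Lemma \ref{scores}(i) supplies a valid constant.
\end{example}

\begin{example}[Maximum regret must be finite]\label{ex-finite}
Let $J=2$ and $J_0=1$, with the single restriction $m_2\le m_1$. Let all outcomes and $\hat m_0$ be zero, and let $X$ be uniform on $\{0,1\}$. Set $b_1=c_1=0$, $b_2(x)=x$ and $c_2(x)=x-1$. The scores $(\Gamma_1,\Gamma_2)$ are $(1,0)$ at $x=0$ and $(0,\infty)$ at $x=1$. If $\Pi$ consists of the two constant policies, then $\Rbar_P(\pi_P^*)=1/2$. With probability $2^{-N}$ every $X_i$ is zero and $\hat\pi$ assigns treatment $2$, so $\E_P[\Rbar_P(\hat\pi)]=\infty$ for every $N$.
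\end{example}

\end{document}
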